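\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}

\title{A dimension-free isoperimetric inequality for Gibbs sampling from log-smooth distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conductance bounds for the Gibbs sampler rest on $\ell_0$ isoperimetry, which asks how much a set must grow when its points may change one coordinate. We determine the answer up to universal constants, for sets of every measure, on the class of log-smooth and strongly log-concave distributions. With $n$ coordinates and condition number $\kappa$, the optimal isoperimetric coefficient is of order $1/\sqrt{\kappa n}$. This follows from a dimension-free inequality that extends Talagrand's isoperimetric theorem from product measures to this class. The inequality allows blocks of any dimension, and it has a version for log-smooth targets that are not log-concave. It also yields the optimal $O(\kappa n)$ relaxation time by an isoperimetric argument. A variant of the method proves a conjecture of Fernandez on $\ell_0$ isoperimetry in convex bodies.
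\end{abstract}

\section{Introduction}

A Markov chain mixes slowly when its state space has a bottleneck, and isoperimetric inequalities are the standard way to rule bottlenecks out. The inequality has to match the moves of the chain. The Gibbs sampler chooses one of $n$ coordinates at random and redraws it from its conditional distribution, so it cannot pass in one step between sets of the following kind.

\begin{definition}[Axis-disjoint sets]
Two sets $S_1,S_2$ are axis-disjoint if no point of $S_1$ can be turned into a point of $S_2$ by changing at most one coordinate.
\end{definition}

An \emph{$\ell_0$ isoperimetric inequality} for a probability measure $\Pi$ states that the complement $S_3$ of two such sets satisfies $\Pi(S_3)\ge\Psi\min\{\Pi(S_1),\Pi(S_2)\}$. It gives conductance of order $\Psi/n$, and hence mixing from a warm start in about $n^2/\Psi^2$ steps.

Laddha and Vempala \cite{LV} introduced this approach for the uniform distribution on a convex body. It was developed by Narayanan, Rajaraman, and Srivastava \cite{NRS} and by Fernandez \cite{F1,F2}, who used a theorem of Harper \cite{Harper} to show that $\Psi$ is of order $n^{-1/2}$ for the cube. Wadia \cite{Wadia} extended it to log-smooth and strongly log-concave targets with condition number $\kappa$. By tiling a large ball with cubes on which the density is almost constant, she obtained $\Psi\gtrsim 1/(\kappa n^{11/4})$, up to logarithms and an additive error, and a mixing time of about $\kappa^2n^{7.5}$. Ascolani, Lavenant, and Zanella \cite{ALZ} bypassed isoperimetry and proved that relative entropy contracts at the optimal rate $1/(\kappa n)$. Their theorem implies $\Psi\gtrsim1/(\kappa n)$, the best bound we know of. Wadia posed two problems: to improve the isoperimetric inequality, and to compare the two approaches.

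We show that the optimal coefficient is $\Psi\asymp1/\sqrt{\kappa n}$. We also show that this bound and the optimal relaxation time both follow from a single isoperimetric inequality in which $n$ does not appear.

We allow each coordinate of $x=(x_1,\dots,x_n)$ to be a block $x_k\in\R^{d_k}$ of any dimension. A probability density $\pi$, with associated measure $\Pi$, is called \emph{$L$-log-smooth} if
\begin{equation}\label{eq:class}
\pi(x)\propto\exp\Big(-f(x)-\sum_{k=1}^n\psi_k(x_k)\Big),
\end{equation}
where $\nabla f$ is $L$-Lipschitz and each $\psi_k$ is convex with values in $\R\cup\{+\infty\}$. It has \emph{condition number} $\kappa=L/\mu$ if $f$ is also $\mu$-strongly convex. The setting of \cite{Wadia} is $d_k=1$ and $\psi_k=0$. The \emph{Cheeger constant} $\chi$ of $\pi$ is the largest number such that $\chi\,\E|w-\E w|\le\E|\nabla w|$ for all bounded Lipschitz $w$.

\begin{definition}[Coordinate gradient]
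Let $\varphi,\varphi_1,\dots,\varphi_n$ be measurable functions such that $\varphi_k$ does not depend on $x_k$. We call the $\varphi_k$ companions of $\varphi$ and write
\[
D\varphi=\Big(\sum_{k=1}^n(\varphi-\varphi_k)^2\Big)^{1/2}.
\]
\end{definition}

For a Borel set $A$, let $A_k$ be the set of points that agree with some point of $A$ outside coordinate $k$. Put $A^+=\bigcup_kA_k$ and $\partial A=A^+\setminus A$. Let $N_A(x)$ be the number of $k$ with $x\in A_k\setminus A$. The functions $\one_{A_k}$ are companions of $\one_A$, and with this choice $D\one_A=\sqrt{N_A}$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\pi$ be $L$-log-smooth.
\begin{enumerate}
\item[(i)] For every $\varphi$ and every choice of companions,
\[
\E\,D\varphi\ \ge\ c\min\Big\{1,\frac{\chi}{\sqrt L}\Big\}\min\{\Pi(\varphi\ge1),\Pi(\varphi\le0)\}.
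\]
If $\pi$ has condition number $\kappa$, the coefficient is at least $c/\sqrt\kappa$.
\item[(ii)] If $\pi$ has condition number $\kappa$, then every Borel set $A$ with $\Pi(A)=m\in(0,1/2]$ satisfies
\[
\E\sqrt{N_A}\ \ge\ \frac{c}{\sqrt\kappa}\,m\sqrt{\log(1/m)}.
\]
\end{enumerate}
\end{theorem}

On the discrete cube, part (ii) is Talagrand's isoperimetric theorem \cite{Tal}, and part (i) is in the spirit of Pisier's $L^1$ Poincar\'e inequality \cite{Pisier}. Bobkov and G\"otze \cite{BG} treat general product measures. Chen, Chen, and Zhang \cite{CCZ} treat discrete measures under curvature assumptions. Here the dependence between coordinates is controlled only through the spectrum of the Hessian, which allows Dobrushin's condition to fail even when $\kappa$ is close to one.

Since $N_A\le n\one_{\partial A}$, Theorem \ref{thm:main} contains an $\ell_0$ isoperimetric inequality. It leads to the whole worst-case profile.

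\begin{theorem}\label{thm:profile}
Let $m\in(0,1/2]$ and $q=\log(1/m)/(\kappa n)$. If $\pi$ has condition number $\kappa$ and $\Pi(A)=m$, then
\begin{equation}\label{eq:profile}
\Pi(A^+)\ \ge\ m\,e^{c(\sqrt q+q)}.
\end{equation}
Conversely, for all $n\ge2$, $\kappa\ge1$, and $m\in(0,1/2]$, there are a Gaussian with condition number $\kappa$ and a set $A$ of measure $m$ such that $\Pi(A^+)\le m\,e^{C(\sqrt q+q)}$.
\end{theorem}

In particular, if the smaller of two axis-disjoint sets has measure $m$, then
\[
\Pi(S_3)\ \ge\ \frac{c}{\sqrt{\kappa n}}\,m\sqrt{\log(1/m)},
\]
with no restriction to a ball and no additive error. The converse statement also shows that the dependence on $\kappa$ in Theorem \ref{thm:main} is optimal.

Taking conditional expectations as companions gives a mixing time bound.

\begin{corollary}\label{cor:mix}
Let $\pi$ be $L$-log-smooth with Cheeger constant $\chi>0$, and let $\varepsilon\in(0,1/2)$. From an initial density at most $M\pi$, the Gibbs sampler is within $\varepsilon$ of $\pi$ in total variation after
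\[
Cn\max\{1,L/\chi^2\}\log(M/\varepsilon)
\]
steps. If $\pi$ has condition number $\kappa$, this is at most $C\kappa n\log(M/\varepsilon)$.
\end{corollary}

In the strongly log-concave case this rate is known from \cite{ALZ}, and only its isoperimetric derivation is new. Without convexity, the conductance bounds of Goyal, Deligiannidis, and Kantas \cite{GDK} give random-scan mixing times of order $n^4$ or larger.

Theorem \ref{thm:main} is deduced from the next lemma, which takes the place of the cube inequality in \cite{LV,Wadia}. We apply it to pieces of $\pi$ of width $1/\sqrt L$ in every direction. These pieces can be far from product measures, so a new argument is needed.

\begin{lemma}\label{lem:local}
Let $\pi$ have condition number $3$. Let $\varphi$ and its companions take values in $[0,1]$. Suppose that $\Pi(\varphi=1)=m>0$ and $\Pi(\varphi=0)\ge1/3$. Then
\[
m\ \le\ \frac{C}{\sqrt{\log(1/m)}}\,\E\,D\varphi+C\,\E\max_k(\varphi-\varphi_k)_+ .
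\]
\end{lemma}

The proof of the lemma splits a function that is positive on $\{\varphi=1\}$ into $n$ terms, the $k$th of which has nonpositive mean along coordinate $k$. The same device applies to convex bodies. A body is \emph{unconditional} if it is invariant under sign changes of the coordinates.

\begin{theorem}\label{thm:bodies}
Let $K\subset\R^n$ be a convex body, with scalar coordinates. Let $A\subset K$ be Borel with $s=\vol(A)/\vol(K)\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $x_0+rQ\subset K\subset y_0+RQ$ for an unconditional convex body $Q$, then
\[
\frac{\vol(K\cap\partial A)}{\vol(A)}\ \ge\ \frac{cr}{R}\min\Big\{1,\frac{\log(e/s)}{n}\Big\}.
\]
\item[(ii)] If $K$ contains a Euclidean ball of radius $r$ and its uniform measure has Poincar\'e constant $C_P$, the same ratio is at least $(c/n)\min\{1,r/\sqrt{C_P}\}$.
\end{enumerate}
\end{theorem}

Part (i) was conjectured by Fernandez \cite{F2}. He proved it with a loss of a factor $n$, and showed that it would be optimal for constant and for exponentially small $s$. For isotropic bodies, part (ii) and the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL} give the coefficient $c/n$ for all sets, in place of $cn^{-5/2}$ from \cite{F2}.

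After some preliminaries, we derive Theorem \ref{thm:main} and Corollary \ref{cor:mix} from Lemma \ref{lem:local}, and then prove the lemma. The remaining sections contain the proofs of Theorems \ref{thm:profile} and \ref{thm:bodies} and a discussion.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $x_{-k}$ for all coordinates other than $x_k$, and $\F_k$ for the $\sigma$-algebra generated by $x_1,\dots,x_k$. A sequence $(\theta_k)$ is \emph{predictable} if $\theta_k$ is $\F_{k-1}$-measurable. The sets $A_k$ are analytic, hence Lebesgue measurable. Let $\Phi$ be the standard normal distribution function and $U=\Phi'\circ\Phi^{-1}$. The function $U$ is concave, vanishes at $0$ and $1$, and is comparable to $u\sqrt{\log(1/u)}$ on $(0,3/4]$.

We use the following standard properties of strongly log-concave measures \cite{BGL,BL}.

\begin{fact}\label{fact:slc}
Let $\rho$ be a $\mu$-strongly log-concave probability measure.
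\begin{enumerate}
\item[(a)] A centered $1$-Lipschitz function $w$ satisfies $\E w^2\le1/\mu$ and $\E e^{tw}\le e^{t^2/(2\mu)}$.
\item[(b)] For a probability measure $\nu=g\rho$,
\[
W_2(\nu,\rho)^2\le\frac2\mu\,\mathrm{KL}(\nu\|\rho)\le\frac1{\mu^2}\int|\nabla\log g|^2\,d\nu,
\]
the second inequality being used only for smooth positive $g$.
\item[(c)] Every Lipschitz $w$ with values in $[0,1]$ satisfies $U(\E w)\le\E U(w)+\mu^{-1/2}\E|\nabla w|$. The Cheeger constant of $\rho$ is at least $c\sqrt\mu$.
\end{enumerate}
\end{fact}

Suppose $\mu=1$ and $z=(z_k)$ is a centered $3$-Lipschitz map into a Euclidean space. By (a), $\E e^{\langle a,z\rangle}\le e^{9|a|^2/2}$. Averaging over independent $a_k\sim N(0,2w_k)$ gives
\begin{equation}\label{eq:quad}
\E\exp\Big(\sum_kw_kz_k^2\Big)\le\prod_k(1-18w_k)^{-1/2}\le\exp\Big(18\sum_kw_k\Big)
\qquad\text{for }0\le w_k\le\tfrac1{36}.
\end{equation}

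We also need the Knothe--Rosenblatt map \cite{Knothe}. Let $\pi$ be a log-concave density, let $\Omega$ be the interior of its support, and let $e^h\pi$ be a probability density with $h$ bounded and Borel. List the scalar variables $x^1,x^2,\dots$ block by block. The map $T:\Omega\to\Omega$ is defined recursively. Its component $T^i$ is the increasing transport from the conditional law of $x^i$ given $x^1,\dots,x^{i-1}$ under $e^h\pi$ to the corresponding conditional law under $\pi$ given $T^1,\dots,T^{i-1}$.

The conditional densities of $e^h\pi$ are locally bounded, and those of $\pi$ are continuous and positive. So $T^i$ is locally Lipschitz in $x^i$, and its derivative is almost everywhere the ratio of these two densities. Let $\lambda_k>0$ be the product of the ratios over block $k$, and put $v=T(x)-x$. Then $\lambda_k$ and $v_k$ are $\F_k$-measurable, and
\begin{equation}\label{eq:jac}
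\pi(T(x))\prod_k\lambda_k(x)=e^{h(x)}\pi(x).
\end{equation}
No regularity of $T^i$ in the earlier variables will be used.

Finally, suppose each component $\Theta^i$ of a Borel map $\Theta$ depends only on $x^1,\dots,x^i$ and is increasing and locally Lipschitz in $x^i$. One-dimensional substitutions, starting from the last variable, show that
\begin{equation}\label{eq:cov}
\int_\Omega g(\Theta(x))\prod_i\partial_i\Theta^i(x)\,dx\le\int g\qquad\text{for every Borel }g\ge0.
\end{equation}

\section{Reducing to condition number three}

In this section we assume Lemma \ref{lem:local}. We decompose $\pi$ by observing a sample through Gaussian noise, as in stochastic localization \cite{Eldan,CE} and the proximal sampler \cite{LST}.

Let $X\sim\pi$ and $Y=X+Z/\sqrt{2L}$, where $Z$ is an independent standard Gaussian vector. The conditional law $\Pi_y$ of $X$ given $Y=y$ has the form \eqref{eq:class} with $f(x)$ replaced by $f(x)+L|x-y|^2$. This function is $L$-strongly convex and has a $3L$-Lipschitz gradient, whether or not $f$ is convex. So Lemma \ref{lem:local} applies to every $\Pi_y$.

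For a measurable set $E$ we have $\nabla_y\Pi_y(E)=2L\,\mathrm{Cov}_{\Pi_y}(\one_E,X)$. Parts (a) and (b) of Fact \ref{fact:slc} give, respectively,
\begin{equation}\label{eq:grad}
|\nabla_y\Pi_y(E)|\le\sqrt L,\qquad
|\nabla_y\Pi_y(E)|\le\sqrt{8L}\;\Pi_y(E)\sqrt{\log(1/\Pi_y(E))}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $F(y)=\Pi_y(A)$. Apply Lemma \ref{lem:local} to $\varphi=\one_A$ and $\varphi_k=\one_{A_k}$. Its last term vanishes because $\varphi_k\ge\varphi$. Hence
\[
F(y)\sqrt{\log(1/F(y))}\le C\int\sqrt{N_A}\,d\Pi_y\qquad\text{whenever }F(y)\le2/3 .
\]
Put $w=\min\{3F/2,1\}$. Both $U(w)$ and $\nabla w$ vanish where $F>2/3$. Elsewhere $U(w)\le\frac32U(F)$. Together with \eqref{eq:grad}, this gives
\[
\E U(w(Y))\le C\,\E\sqrt{N_A},\qquad \E|\nabla w(Y)|\le C\sqrt L\,\E\sqrt{N_A}.
\]
By Pr\'ekopa's theorem, $Y$ is strongly log-concave with parameter $(1/\mu+1/(2L))^{-1}\ge2\mu/3$. Fact \ref{fact:slc}(c) now yields $U(\E w(Y))\le C\sqrt\kappa\,\E\sqrt{N_A}$. Since $m\le\E w(Y)\le3m/2$, the left side is at least $cm\sqrt{\log(1/m)}$.
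\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\mathsf m(y)$ be the smallest median of $\varphi$ under $\Pi_y$, and let $B(y)=\int D\varphi\,d\Pi_y$. For $u>0$, apply Lemma \ref{lem:local} to $\pm(\varphi-\mathsf m(y))/u$ clipped to $[0,1]$, transforming the companions in the same way. We get
\begin{equation}\label{eq:weak}
\Pi_y\big(|\varphi-\mathsf m(y)|\ge u\big)\le C_0B(y)/u
\end{equation}
for a universal constant $C_0$. Put $\omega=4C_0B$ and $\delta=1/(8\sqrt L)$. If $|y'-y|\le\delta$ and $u>\omega(y)$, then by \eqref{eq:grad} the event in \eqref{eq:weak} has $\Pi_{y'}$-measure at most $3/8$. Therefore
\begin{equation}\label{eq:med}
|\mathsf m(y')-\mathsf m(y)|\le\omega(y)\qquad\text{whenever }|y'-y|\le\delta .
\end{equation}

Let $m=\min\{\Pi(\varphi\ge1),\Pi(\varphi\le0)\}$. For $u\in[1/3,2/3]$ consider
\[
E_1=\{\mathsf m-\omega>u\},\qquad E_2=\{\mathsf m\le u\}.
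\]
By \eqref{eq:med}, these sets are at distance at least $\delta$. By \eqref{eq:weak} and Markov's inequality,
\begin{align*}
m&\le\Prob(\mathsf m(Y)\le1/3)+3C_0\,\E B(Y)\le\Prob(Y\in E_2)+C\,\E\,D\varphi,\\
m&\le\Prob(\mathsf m(Y)>5/6)+6C_0\,\E B(Y)\le\Prob(Y\in E_1)+C\,\E\,D\varphi .
\end{align*}
So either $\E\,D\varphi\ge cm$, and we are done, or both sets have probability at least $m/2$ for every such $u$.

In the second case we use the Cheeger inequality for $Y$. Applying the Cheeger inequality first in $Z$ and then in $X$ shows that its constant is at least $c\min\{\chi,\sqrt L\}$. Test it on $\min\{1,\mathrm{dist}(\cdot,E_1)/\delta\}$, whose gradient vanishes almost everywhere on $E_1\cup E_2$. This gives
\[
\Prob\big(u<\mathsf m(Y)\le u+\omega(Y)\big)\ge c\,\delta\min\{\chi,\sqrt L\}\,m .
\]
The integral of the left side over $u\in[1/3,2/3]$ is at most $\E\,\omega(Y)=4C_0\,\E\,D\varphi$, which proves the inequality. The last assertion follows from Fact \ref{fact:slc}(c).
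\end{proof}

The corollary follows by Cheeger's argument with the usual dyadic truncation. Isoperimetric constants defined through a square root of the escape probability were studied for general chains by Houdr\'e and Tetali \cite{HT}.

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Let $K=C\max\{1,\sqrt L/\chi\}\ge1$ be the reciprocal of the coefficient in Theorem \ref{thm:main}(i). First let $\varphi\in L^2(\Pi)$ and its companions be nonnegative, with $\Pi(\varphi>0)\le1/2$. For $j\in\mathbb Z$, apply the map $u\mapsto\min\{(u-2^j)_+,2^j\}$ to $\varphi$ and to its companions, and let $D_j$ be the resulting coordinate gradient. The theorem gives $2^j\Pi(\varphi\ge2^{j+1})\le K\,\E D_j$. Multiplying by $2^j$ and summing,
\[
\tfrac1{16}\E\varphi^2\le K\,\E\sum_j2^jD_j .
\]
Since $D_j\le D\varphi$, the terms with $2^j\le2\varphi$ add up to at most $4\varphi D\varphi$. The other terms add up to at most
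\[
\sum_k\sum_j4^j\one\{2\varphi<2^j<\varphi_k\}\le\frac43\sum_k\varphi_k^2\one\{\varphi_k>2\varphi\}\le6(D\varphi)^2 .
\]
By Cauchy--Schwarz, $\E\varphi^2\le CK^2\,\E(D\varphi)^2$.

Now let $\varphi\in L^2(\Pi)$ have median zero, and put $\varphi_k=\E[\varphi\mid x_{-k}]$. Applying the last inequality to positive and negative parts gives
\[
\mathrm{Var}\,\varphi\le CK^2\sum_k\E\big(\varphi-\E[\varphi\mid x_{-k}]\big)^2 .
\]
The sum is $n$ times the Dirichlet form of the Gibbs sampler, so the spectral gap is at least $c/(nK^2)$. The transition operator is an average of orthogonal projections and is therefore positive semidefinite. After $t$ steps the total variation distance is thus at most $\sqrt M\,e^{-ct/(nK^2)}$.
\end{proof}

\section{Isoperimetry}\label{sec:iso}

We now prove Lemma \ref{lem:local}. We first construct functions $\gamma_1,\dots,\gamma_n$ whose sum is large on $\{\varphi=1\}$ and whose truncated sum of squares has exponential tails. Tail bounds alone would cost a factor $\sqrt{\log n}$, because $D\varphi$ may be concentrated on a rare event. We remove this factor by stopping the sum before it becomes large. The difficulty is that $\gamma_k$ depends on the coordinates after $k$, which a stopping rule cannot see.

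\subsection{Splitting a likelihood ratio}

Let $\pi$ have condition number $\kappa$, and rescale so that $\mu=1$. Let $A$ and $O$ be disjoint sets with $\Pi(A)=m>0$ and $\Pi(O)\ge1/3$. We may take them to be Borel. Put $p=\log(1/m)\ge\log(3/2)$, and define $h$ by
\begin{equation}\label{eq:h}
e^h=1+\frac16\Big(\frac{\one_A}{m}-\frac{\one_O}{\Pi(O)}\Big).
\end{equation}
Then $e^h\pi$ is a probability density. Moreover $h\ge-\log2$ everywhere, $h\ge0$ outside $O$, and $h\ge\log(\frac56+\frac16e^p)\ge p/6$ on $A$. With $T$, $v$, and $\lambda_k$ as in \eqref{eq:jac}, define
\begin{equation}\label{eq:gamma}
\gamma_k=\frac1\kappa\Big(\log\lambda_k+\psi_k(x_k)-\psi_k(x_k+v_k)-\langle v_k,\nabla_kf(x)\rangle-\frac12|v_k|^2\Big).
\end{equation}
Parts (a) and (b) of the next lemma adapt the triangular transport argument of \cite{ALZ}. Part (c) is what permits stopping.

\begin{lemma}\label{lem:gamma}
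The functions $\gamma_k$ have the following properties.
\begin{enumerate}
\item[(a)] $\sum_k\gamma_k\ge h/\kappa$.
\item[(b)] $\E[e^{\gamma_k}\mid x_{-k}]\le1$ for each $k$.
\item[(c)] $\E\exp(\sum_k\theta_k\gamma_k)\le1$ for every predictable sequence $\theta_k\in\{0,1\}$.
\item[(d)] The function $\mathcal R=|v|^2+\sum_k\min\{\gamma_k^2,|\gamma_k|\}$ satisfies $\E e^{c\mathcal R}\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take logarithms in \eqref{eq:jac} and use $f(x+v)\ge f(x)+\langle v,\nabla f(x)\rangle+|v|^2/2$. This gives (a).

For (c), let $\Theta_k=x_k+\theta_kv_k/\kappa$. Since $1+t(\lambda-1)\ge\lambda^t$ for $t\in[0,1]$, the product of the diagonal derivatives of $\Theta$ is at least $\prod_k\lambda_k^{\theta_k/\kappa}$. Convexity of $\psi_k$ and smoothness of $f$ give
\begin{align*}
\psi_k(\Theta_k)-\psi_k(x_k)&\le\frac{\theta_k}{\kappa}\big(\psi_k(x_k+v_k)-\psi_k(x_k)\big),\\
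f(\Theta)-f(x)&\le\sum_k\frac{\theta_k}{\kappa}\Big(\langle v_k,\nabla_kf(x)\rangle+\frac12|v_k|^2\Big).
\end{align*}
Hence $\pi(\Theta)\prod_i\partial_i\Theta^i\ge\pi\exp(\sum_k\theta_k\gamma_k)$, and (c) follows from \eqref{eq:cov}. For (b), let only $\theta_k$ be nonzero and apply \eqref{eq:cov} in the variable $x_k$, with $x_{-k}$ fixed.

For (d), first take $\Theta=x+v/2$. Strong log-concavity gives $\pi(\Theta)\ge\sqrt{\pi(x)\pi(T(x))}\,e^{|v|^2/8}$. So \eqref{eq:jac} and \eqref{eq:cov} imply $\E e^{h/2+|v|^2/8}\le1$, whence $\E e^{|v|^2/8}\le\sqrt2$. Next, average (c) over all $2^n$ deterministic sequences:
\[
1\ge\E\prod_k\frac{1+e^{\gamma_k}}2=\E\Big[e^{\sum_k\gamma_k/2}\prod_k\cosh\frac{\gamma_k}2\Big]\ge\frac1{\sqrt2}\,\E\prod_k\cosh\frac{\gamma_k}2 .
\]
Since $\log\cosh(u/2)\ge c\min\{u^2,|u|\}$, Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Dependence on the later coordinates}

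For the rest of Section \ref{sec:iso} we take $\kappa=3$. The only part of $\gamma_k$ that is not $\F_k$-measurable comes from $\nabla_kf$. The next lemma shows that its contribution is sharply concentrated when the displacements are small.

\begin{lemma}\label{lem:future}
Let $0<\epsilon\le1\le\Lambda$. Let $u_k\in\R^{d_k}$ be $\F_k$-measurable, with $|u_k|\le\epsilon$ and $\sum_k|u_k|^2\le\Lambda$. Put $\zeta_k=\langle u_k,\nabla_kf-\E[\nabla_kf\mid\F_k]\rangle$. Then for every $t>0$,
\[
\Pi\Big(\sum_k\zeta_k^2>72\sum_k|u_k|^2+4t\Big)\le2\exp\Big(-\frac{t}{72\Lambda\epsilon}\Big).
\]
\end{lemma}

\begin{proof}
Assign $k$ to the group $G_a$ with $a=\lfloor\sum_{i<k}|u_i|^2/\epsilon\rfloor$. There are at most $2\Lambda/\epsilon$ possible values of $a$, and $\sum_{k\in G_a}|u_k|^2\le2\epsilon$. The last index $\tau_a$ in $G_0\cup\dots\cup G_a$ is a stopping time. Set $\tau_{-1}=0$. For $k\in G_a$ write
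\[
\zeta_k=\zeta_k'+\zeta_k'',\qquad \zeta_k''=\E[\zeta_k\mid\F_{\tau_a}].
\]
Indices with $u_k=0$ contribute nothing and are omitted below.

Given $\F_{\tau_a}$, the remaining coordinates are $1$-strongly log-concave. The vector $(\zeta_k'/|u_k|)_{k\in G_a}$ is a centered $3$-Lipschitz function of them, because the vectors $u_k/|u_k|$ are fixed and lie in orthogonal blocks. By \eqref{eq:quad},
\[
\E\exp\Big(\frac1{36\epsilon^2}\sum_{k\in G_a}\big((\zeta_k')^2-18|u_k|^2\big)\Big)\le1 .
\]
H\"older's inequality over the groups gives
\begin{equation}\label{eq:far}
\E\exp\Big(\frac1{72\Lambda\epsilon}\sum_k\big((\zeta_k')^2-18|u_k|^2\big)\Big)\le1 .
\end{equation}

For the other part, let $y_k=\zeta_k^2/(36|u_k|^2)-1/2$ and $\alpha_k=\one\{k\in G_a\}|u_k|^2/(2\epsilon)$. By \eqref{eq:quad}, $\E[e^{y_k}\mid\F_k]\le1$. Since $\sum_k\alpha_k\le1$, convexity gives
\[
\exp\Big(\frac1{72\epsilon}\sum_{k\in G_a}\big(\zeta_k^2-18|u_k|^2\big)\Big)=e^{\sum_k\alpha_ky_k}\le1+\sum_k\alpha_k(e^{y_k}-1).
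\]
Each $\alpha_k$ is $\F_k$-measurable and vanishes unless $k>\tau_{a-1}$. So the left side has conditional expectation at most $1$ given $\F_{\tau_{a-1}}$. By Jensen's inequality conditional on $\F_{\tau_a}$, the same holds with $\zeta_k''$ in place of $\zeta_k$. The expression is then $\F_{\tau_a}$-measurable, and successive conditioning gives
\begin{equation}\label{eq:near}
\E\exp\Big(\frac1{72\epsilon}\sum_k\big((\zeta_k'')^2-18|u_k|^2\big)\Big)\le1 .
\end{equation}
Apply Markov's inequality to \eqref{eq:far} and \eqref{eq:near}, and use $\zeta_k^2\le2(\zeta_k')^2+2(\zeta_k'')^2$.
\end{proof}

\subsection{The stopping rule}

\begin{lemma}\label{lem:stop}
For every $\Lambda\ge1$ there are a predictable sequence $\theta_k\in\{0,1\}$ and a random set $\mathcal X$ of indices such that
\begin{equation}\label{eq:pointwise}
\sum_{k\notin\mathcal X}\theta_k\min\{1,\gamma_k^2\}\le60\Lambda\qquad\text{almost surely},
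\end{equation}
and
\begin{equation}\label{eq:rare}
\E|\mathcal X|+\Pi(\theta_k=0\text{ for some }k)\le Ce^{-c\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta_k=\langle v_k,\nabla_kf-\E[\nabla_kf\mid\F_k]\rangle$. By \eqref{eq:gamma}, $\xi_k=\gamma_k+\zeta_k/3$ is $\F_k$-measurable. Call $k$ \emph{admissible} if $\sum_{i\le k}|v_i|^2\le\Lambda$, and \emph{light} if $|v_k|\le\Lambda^{-4}$. Set $\theta_k=1$ exactly when
\begin{equation}\label{eq:rule}
\sum_{i<k}|v_i|^2\le\Lambda\qquad\text{and}\qquad\sum_{i<k,\ i\text{ light}}\min\{1,\xi_i^2\}\le20\Lambda .
\end{equation}
This sequence is predictable and nonincreasing, and $\theta_1=1$.

For $j\ge0$ let $\epsilon_j=4^{-j}\Lambda^{-4}$, and let $I_j$ be the set of admissible $k$ with $\epsilon_{j+1}<|v_k|\le\epsilon_j$. Define
\[
E_j=\Big\{\sum_{k\in I_j}\zeta_k^2>72\sum_{k\in I_j}|v_k|^2+4\sqrt{\epsilon_j}\Big\}.
\]
Let $I_{-1}$ be the set of admissible indices that are not light, and let $E_{-1}=\{\mathcal R>\Lambda\}$. Apply Lemma \ref{lem:future} to $u_k=v_k\one\{k\in I_j\}$ for $j\ge0$, and Lemma \ref{lem:gamma}(d) for $j=-1$. For all $j\ge-1$ we obtain the first of the bounds
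\[
\Pi(E_j)\le2e^{-c2^j\Lambda},\qquad |I_j|\le16^{j+1}\Lambda^9,
\]
and the second follows from admissibility. Let $\mathcal X$ be the union of those $I_j$ for which $E_j$ occurs. Summing over $j$ shows that $\E|\mathcal X|$ and $\Pi(\bigcup_jE_j)$ are at most $Ce^{-c\Lambda}$.

By construction, the admissible light indices outside $\mathcal X$ always satisfy
\begin{equation}\label{eq:zeta}
\sum(\zeta_k/3)^2\le\frac19\Big(72\Lambda+4\sum_{j\ge0}\sqrt{\epsilon_j}\Big)\le9\Lambda .
\end{equation}
If no $E_j$ occurs, then $\mathcal R\le\Lambda$ and every index is admissible. The second sum in \eqref{eq:rule} is then at most $2\mathcal R+18\Lambda\le20\Lambda$, so every $\theta_k$ equals $1$. This proves \eqref{eq:rare}.

To prove \eqref{eq:pointwise}, let $\tau$ be the last index with $\theta_\tau=1$. It contributes at most $1$, and every $k<\tau$ is admissible. The light indices $k<\tau$ outside $\mathcal X$ contribute at most $2\cdot20\Lambda+2\cdot9\Lambda$, by \eqref{eq:rule} and \eqref{eq:zeta}. The remaining indices $k<\tau$ outside $\mathcal X$ belong to $I_{-1}$. They exist only when $\mathcal R\le\Lambda$, and so contribute at most $\Lambda$.
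\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Use the construction above with $A=\{\varphi=1\}$ and $O=\{\varphi=0\}$. By Lemma \ref{lem:gamma}(a),
\begin{equation}\label{eq:signal}
\E\Big[\varphi\sum_k\gamma_k\Big]\ge\frac13\E[\varphi h]\ge\frac{mp}{18}.
\end{equation}
Take $\theta$ and $\mathcal X$ from Lemma \ref{lem:stop}, and let $\Gamma=\sum_k(1-\theta_k)\gamma_k$. The sequence $1-\theta_k$ is also predictable, so $\E\Gamma_+^2\le2\E e^\Gamma\le2$ by Lemma \ref{lem:gamma}(c). Since $\Gamma$ vanishes unless some $\theta_k$ is zero, Cauchy--Schwarz and \eqref{eq:rare} give
\begin{equation}\label{eq:tail}
\E[\varphi\Gamma]\le Ce^{-c\Lambda}.
\end{equation}

Let $\bar\gamma_k=\max\{\gamma_k,-1\}$. Then $\gamma_k\le\bar\gamma_k\le e^{\gamma_k}-1$, so $\E[\bar\gamma_k\mid x_{-k}]\le0$ by Lemma \ref{lem:gamma}(b). The function $\varphi_k\theta_k$ is nonnegative and does not depend on $x_k$. Hence
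\begin{equation}\label{eq:line}
\E[\varphi\theta_k\gamma_k]\le\E[(\varphi-\varphi_k)\theta_k\bar\gamma_k].
\end{equation}
Now $\bar\gamma_k$ is the sum of $(\gamma_k-1)_+$ and a number of absolute value $\min\{1,|\gamma_k|\}$. Also $\sum_k(\gamma_k-1)_+\le\mathcal R$ and $|\varphi-\varphi_k|\le1$. By \eqref{eq:pointwise} and Cauchy--Schwarz,
\[
\sum_k(\varphi-\varphi_k)\theta_k\bar\gamma_k\le\sqrt{60\Lambda}\,D\varphi+|\mathcal X|+\Lambda\max_k(\varphi-\varphi_k)_++\mathcal R\one\{\mathcal R>\Lambda\}.
\]
Combining this with \eqref{eq:rare}, \eqref{eq:signal}--\eqref{eq:line}, and Lemma \ref{lem:gamma}(d), we get
\[
\frac{mp}{18}\le\sqrt{60\Lambda}\;\E\,D\varphi+\Lambda\,\E\max_k(\varphi-\varphi_k)_++Ce^{-c\Lambda}.
\]
Take $\Lambda=C_1p$. Since $m=e^{-p}$ and $p\ge\log(3/2)$, a large universal $C_1$ makes the last term at most $mp/36$. Dividing by $p$ proves the lemma.
\end{proof}

\section{The $\ell_0$ isoperimetric profile}

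\begin{proof}[Proof of the lower bound in Theorem \ref{thm:profile}]
Theorem \ref{thm:main}(ii) and $N_A\le n\one_{\partial A}$ give $\Pi(A^+)\ge m(1+c\sqrt q)$. This proves \eqref{eq:profile} when $q\le1$.

For $q\ge1$, use Lemma \ref{lem:gamma} with $O$ the complement of $A$. Part (b) gives $\E[\one_Ae^{\gamma_k}]\le\Pi(A_k)\le\Pi(A^+)$. By Jensen's inequality and part (a),
\[
n\log\frac{\Pi(A^+)}m\ge\sum_k\E[\gamma_k\mid A]\ge\frac{\log(1/m)}{6\kappa}.
\]
So $\Pi(A^+)\ge me^{q/6}$, which is enough.
\end{proof}

For the converse we use majority sets, as Fernandez does for convex bodies \cite{F1,F2}.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:profile}]
We take scalar coordinates; larger blocks can be filled with independent standard Gaussians. Let $X_i=Z_i+\sigma G$, where $Z_1,\dots,Z_n,G$ are independent standard Gaussians and $\sigma^2=(\kappa-1)/n$. The covariance has eigenvalues $1$ and $\kappa$. Let $k=\lfloor n/2\rfloor$, and let $x_{(k)}$ denote the $k$th smallest coordinate. Choose $u$ so that $A=\{x_{(k)}>u\}$ has measure $m=e^{-p}$. Then $A^+=\{x_{(k+1)}>u\}$.

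For $t\in[0,1]$, let $W$ be independent of $G$, with density proportional to
\[
\Phi^{k-1+t}(1-\Phi)^{n-k-t}\,\Phi' .
\]
This law increases stochastically from that of $Z_{(k)}$ at $t=0$ to that of $Z_{(k+1)}$ at $t=1$. Let $E=\{W+\sigma G>u\}$ and $P(t)=\Prob(E)$. Then $P$ increases from $m$ to $\Pi(A^+)$, and
\[
(\log P)'(t)=\E[\ell(W)\mid E]-\E\,\ell(W),\qquad \ell=\log\frac{\Phi}{1-\Phi}.
\]
The function $-(\log\Phi+\log(1-\Phi))''$ is continuous, positive, and tends to $1$ at $\pm\infty$. Hence $W$ is $cn$-strongly log-concave. Both $Z_{(k)}^2$ and $Z_{(k+1)}^2$ are at most $|Z|^2/k$, so $\E W^2\le6$.

Let $\Delta$ be the $W_2$ distance between the law of $W$ and its law given $E$. Their relative entropy is at most $p$, so Fact \ref{fact:slc}(b) gives $\Delta^2\le Cp/n$. When $\kappa\ge2$ we use the second inequality in that fact instead. The function $g(w)=\Prob(E\mid W=w)$ satisfies $(\log g)'(w)=\sigma^{-1}\E[G\mid E,W=w]$, so
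\[
\Delta^2\le\frac{C}{n^2\sigma^2}\,\E[G^2\mid E]\le\frac{Cp}{n(\kappa-1)}.
\]
The last step uses Jensen's inequality, $\E e^{G^2/4}=\sqrt2$, and $\Prob(E)\ge e^{-p}$. Thus $\Delta^2\le Cq$ for every $\kappa\ge1$. Finally, $|\ell'(w)|\le C(1+|w|)$. An optimal coupling and Cauchy--Schwarz give $(\log P)'\le C\Delta(1+\Delta)\le C(\sqrt q+q)$. Integrate over $t\in[0,1]$.
\end{proof}

\section{Convex bodies}

We may take $K$ to be open, and we write $S=K\cap\partial A$. Both parts of Theorem \ref{thm:bodies} rest on the analogue of \eqref{eq:line}. If $w_k$ is integrable and has integral zero on almost every line in direction $k$, then $\int_{A_k}w_k=0$. Therefore
\begin{equation}\label{eq:cert}
\int_A\sum_kw_k\le\int_{\partial A}\sum_k(w_k)_- .
\end{equation}
As in \cite{F2,KV}, we treat the region near the boundary of $K$ by a radial contraction. Away from the boundary we adapt the transport proof of isoperimetry due to Knothe and Gromov \cite{Knothe,MS}.

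\begin{proof}[Proof of Theorem \ref{thm:bodies}(i)]
Translate so that $x_0=0$, and let $\|\cdot\|_K$ be the gauge of $K$. Define
\[
\eta=\min\{1,4n(1-\|x\|_K)_+\}.
\]
This function is Lipschitz, concave on $K$, and zero outside $K$. Also $\int\eta\ge(1-\frac1{4n})^n\vol(K)\ge\frac34\vol(K)$. Since $rQ\subset\overline K$, $K-K\subset2RQ$, and $Q$ is unconditional, we have almost everywhere
\begin{equation}\label{eq:uncond}
\sum_k|z_k|\,|\partial_k\eta|\le8nR/r\qquad\text{for all }z\in K-K .
\end{equation}

First take $w_k=-\partial_k(x_k\eta)$. On $K$,
\[
\sum_kw_k=-n\eta+4n\|x\|_K\one\{\eta<1\}\ge-n\eta+3n\one\{\eta<1\},
\]
and $\sum_k|w_k|\le9nR/r$ by \eqref{eq:uncond}. So \eqref{eq:cert} gives
\[
\vol(A)\le\int_A\eta+\vol(A\cap\{\eta<1\})\le\frac43\int_A\eta+\frac{3R}{r}\vol(S).
\]
Consequently
\begin{equation}\label{eq:alt}
\vol(S)\ge\frac{r}{6R}\vol(A)\qquad\text{or}\qquad\int_A\eta\ge\frac38\vol(A).
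\end{equation}
In the first case we are done. In the second, the log-concave density $\rho=\eta/\int\eta$ satisfies $\frac38s\le\rho(A)\le\frac43s\le\frac23$. Define $h$ by \eqref{eq:h} for $\rho$, with $O=K\setminus A$. Then $h\ge c\log(e/s)$ on $A$. Let $T=x+v$ be the corresponding map, and on $K$ put
\[
w_k=\partial_k(\eta v_k)=\eta(\lambda_k-1)+v_k\partial_k\eta .
\]
On each chord $T_k$ is bounded and increasing, and $\eta$ vanishes at the endpoints. So $w_k$, extended by zero, is integrable and has zero line integrals. By concavity of $\log\eta$ and \eqref{eq:jac},
\[
\sum_kw_k\ge\eta\Big(\sum_k\log\lambda_k+\log\eta(T)-\log\eta\Big)=\eta h .
\]
Since $\lambda_k>0$, \eqref{eq:uncond} gives $\sum_k(w_k)_-\le9nR/r$. Now \eqref{eq:cert} yields $c\log(e/s)\vol(A)\le(nR/r)\vol(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bodies}(ii)]
Let $Q$ be the Euclidean unit ball. The covariance of $K$ has norm at most $C_P$, so by \cite[Theorem 4.1]{KLS} we may take $R=(n+1)\sqrt{C_P}$. It therefore suffices to treat the second case of \eqref{eq:alt}. The density $\rho$ is within $1/4$ of the uniform density in total variation. Two log-concave measures this close have Poincar\'e constants within a universal factor \cite[Theorem 5.5]{Milman}, so that of $\rho$ is at most $CC_P$.

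Let $\tilde\rho$ be the convolution of $\rho$ with a narrow Gaussian. It is smooth, positive, and log-concave, with Poincar\'e constant $t_0\le CC_P$. Let $P_t$ be its Langevin semigroup, with generator $\mathcal L$, and let $u=\int_0^{t_0}P_t\one_A\,dt$. Then $-\mathcal Lu=\one_A-P_{t_0}\one_A$. The Poincar\'e inequality, the gradient bound $|\nabla P_t\one_A|\le(2t)^{-1/2}$, and Bochner's formula \cite{BGL} give, in turn,
\[
\int_A(-\mathcal Lu)\tilde\rho\ge(1-e^{-1})\tilde\rho(A)(1-\tilde\rho(A)),\qquad|\nabla u|\le\sqrt{2t_0},
\]
\[
\int\|\nabla^2u\|_{\mathrm{HS}}^2\,\tilde\rho\le\int(\mathcal Lu)^2\tilde\rho\le\tilde\rho(A).
\]
In particular $\tilde\rho\,\partial_ku\in W^{1,1}(\R^n)$, so \eqref{eq:cert} applies to $w_k=-\partial_k(\tilde\rho\,\partial_ku)$. These functions sum to $-\tilde\rho\mathcal Lu$. By Cauchy--Schwarz,
\[
c\,\tilde\rho(A)(1-\tilde\rho(A))\le\sqrt{n\,\tilde\rho(\partial A)\tilde\rho(A)}+\sqrt{2t_0}\int_{\partial A}|\nabla\tilde\rho| .
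\]
Let $\tilde\rho\to\rho$ in $W^{1,1}$, and put $b=\vol(S)/\vol(K)$. Since $|\nabla\eta|\le4n/r$, we obtain
\[
cs\le\sqrt{nbs}+\frac{n\sqrt{C_P}}{r}\,b .
\]
One of the two terms is at least $cs/2$, which proves the claim.
\end{proof}

\section{Discussion}

Theorem \ref{thm:profile} shows how far the method of axis-disjoint sets can go. With the optimal coefficient, the bound $n^2/\Psi^2$ becomes $\kappa n^3$, and no better value of $\Psi$ is available. The remaining factor $n^2$ is lost in passing from $\Psi$ to the conductance and then to the spectral gap. Theorem \ref{thm:main} avoids this loss because it records in how many coordinates a point lies on the boundary. It is on the scale of the square root of the spectral gap, as Cheeger's inequality is in the Euclidean setting.

Two limitations remain. First, the entropy contraction of \cite{ALZ} needs smoothness only within each coordinate, whereas we assume that the full gradient is Lipschitz. We use this in Lemma \ref{lem:gamma}(c), where many coordinates move at once, and in Lemma \ref{lem:future}. We do not know whether Theorem \ref{thm:main} holds, with a universal constant, for the coordinate-wise condition number. Second, Theorem \ref{thm:profile} identifies the worst-case profile only up to constants. For Euclidean isoperimetry, the Gaussian is exactly extremal among strongly log-concave measures \cite{BL}. It would be interesting to know whether majority sets under an equicorrelated Gaussian play the same role here as $n$ and $\kappa$ grow.

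\end{document}
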